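# Optimal Discretization for the Tail Events of Exponential Integrals of Hölder Continuous Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

Let $X$ be a centered Gaussian random field on $[0,1]^d$ that is Hölder continuous of order $\beta$ in mean square, and put $D=d/\beta$. We ask how many values of $X$ are needed to decide whether $\int e^{X(t)}dt>e^b$, if the probability of a wrong decision may be at most $\eta$ times the probability of that event. Here $b\to\infty$ and $\eta$ is at least a fixed negative power of $b$. With nodes chosen in advance, $b^{D/2}(b/\eta^2)^{D/(D+2)}$ values suffice up to a power of $\log b$. If the Hölder bound is two-sided, then, up to a factor $b^\epsilon$, a sum with positive weights attains this count and a sequential choice of nodes removes the factor $b^{D/2}$. For Matérn fields with $\beta<1$ and small $\eta$, we prove matching lower bounds for all methods based on point values.

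## 1. INTRODUCTION

Let $\{X(t):t\in T\}$ be a centered Gaussian random field with continuous paths on a compact metric space, and let $m$ be a finite Borel measure on $T$. Define

$$I=\int_T e^{X(t)}m(dt),\qquad w(b)=P(I>e^b).\tag{1}$$

The main example is the model of [Liu and Xu 2014a], in which $T\subset R^d$, $X=\sigma f$, $m(dt)=e^{\mu(t)}dt$, and $f,\sigma,\mu$ are Hölder continuous of order $\beta$. A simulation can generate only finitely many values of $X$. This paper determines how many are needed to resolve the event $\{I>e^b\}$ as $b\to\infty$.

### 1.1. Motivations

The integral (1) models the value of a large portfolio of correlated lognormal assets, and the average on which an Asian option is written. In the first case, a short positive sum with nearly the same tail event is a small portfolio that reproduces the extreme outcomes of the large one.

In rare-event simulation, the number of nodes is the dimension of the Gaussian vector drawn in every replication. To reach relative bias $\eta$, [Liu and Xu 2014a, Theorem 2.3] uses a lattice of roughly $(b^2/\eta)^{d/\beta}$ points. Their Remark 2.5 names the exponential dependence on $d$ as a limitation, and suggests that Monte Carlo or quasi-Monte Carlo nodes might avoid it. We show that no node set chosen in advance makes the exponent of $b$ bounded in $d$. For nondegenerate fields, a sequential choice does.

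### 1.2. Literature and contribution

For smooth fields, [Liu 2012] gives the asymptotics of $w(b)$ and [Liu and Xu 2014b] gives a polynomial-time algorithm. Sums of a fixed number of lognormal variables are treated in [Asmussen et al. 2011]. For the supremum of a Hölder field, [Adler et al. 2012] uses polynomially many nodes. Under further conditions, [Li and Liu 2015] uses a bounded number of nodes placed around a random location. For exponential integrals of general Hölder fields, the lattice bound above is the best that we know of, and we know of no earlier lower bound.

In the classical average-case theory of the linear functional $\int X\,dt$, the optimal error with $n$ nodes has order $n^{-1/2-\beta/d}$, and sequential choice does not help [Ritter 2000]. The present problem differs because the integrand, given the rare event, is a narrow peak at an unknown location.

Write $D=d/\beta$ and $k_*=(b/\eta^2)^{D/(D+2)}$. For polynomial accuracy $\eta$, we prove the following.

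- For every Hölder field on a regular domain, $b^{D/2}k_*$ fixed nodes suffice, up to a power of $\log b$.
- Up to a factor $b^\epsilon$, a sum with positive weights attains this count if the Hölder bound is two-sided, or if $\eta\le b^{-1/D}$.
- If the Hölder bound is two-sided, $b^\epsilon k_*$ sequential nodes suffice, and they support a logarithmically efficient estimator. The exponent of $b$ in $k_*$ is below one in every dimension.
- For Matérn fields with $\beta<1$ and small $\eta$, the counts $b^{D/2}k_*$ and $k_*$ are necessary up to constants, however the observations are processed.

Several ingredients are borrowed. The use of Ehrhard's inequality follows [Liu and Xu 2014a]. Lemma 4.4 is a standard Nyström-type estimate; compare [Bach 2017]. Lemma 4.5 adapts the random walk of [Lovett and Meka 2015], and is related to [Bansal et al. 2019; Hayakawa et al. 2022; Dwivedi and Mackey 2024]. Lemma 4.6 uses a hyperbolic cross [Dũng et al. 2018]. The lower bound starts from the classical device of hiding bumps between the nodes. What is new is to carry out these steps relative to $w(b)$, using a representation of the peak as a sum of about $b$ covariance functions with nearby centers.

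Section 2 describes the discretization and states the results. Section 3 gives examples. The theorems are proved in Section 4 and the supporting lemmas in Section 5.

## 2. MAIN RESULTS

### 2.1. Preliminaries of discretization rules

*Definition 2.1.* A *rule* $\mathcal A$ with $n$ nodes observes $X$ at no more than $n$ points and outputs 0 or 1. Its operations are measurable. They may depend on $b$, $\eta$, $m$, the law of $X$, and randomness independent of $X$.

The rule is *fixed* if all points are chosen before any value is seen. It is *sequential* if each point may depend on the earlier values. It is a *positive cubature* if it outputs $1\{\sum_{i\le n}a_ie^{X(t_i)}>e^b\}$ with deterministic $t_i$ and $a_i>0$. Its relative error is

$$\mathrm{err}(\mathcal A)=P\big(\mathcal A\ne1\{I>e^b\}\big)/w(b).$$

This quantity bounds the relative bias $|P(\mathcal A=1)/w(b)-1|$, and it is what the proof in [Liu and Xu 2014a] controls. Bias alone cannot measure the number of nodes needed, since one node with a tuned weight reproduces $w(b)$ exactly.

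We write $v_t$ for $X(t)$ regarded as a vector in the Hilbert space $H\subset L^2(P)$ spanned by the field. Let $\sigma=\max_t|v_t|$. Unless stated otherwise, distances and balls $B(t,r)$ refer to $|v_s-v_t|$. The conditions are as follows, for some $\kappa\ge1$ and $D>0$.

**A1** $\kappa^{-1}\le\sigma\le\kappa$ and $m(T)\le\kappa$.

**A2** $m(B(t,r))\ge r^D/\kappa$ for all $t\in T$ and $0<r\le1$.

**A3** $m(B(t,r))\le\kappa r^D$ for all $t\in T$ and $r>0$.

Suppose that $T\subset R^d$ is a cube or a compact Lipschitz domain, and that $m(dt)=e^{\mu(t)}dt$ with $\mu$ bounded and measurable. If $|v_s-v_t|\le C|s-t|^\beta$, then A2 holds with $D=d/\beta$. This covers all fields of [Liu and Xu 2014a] on such domains. If also $|v_s-v_t|\ge c|s-t|^\beta$, then A3 holds. The conditions also admit anisotropic fields and fractal domains.

Throughout, we fix $a>0$, assume $b^{-a}\le\eta\le1$, and put

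$$L=\log b,\qquad\theta=\lceil b/\sigma^2\rceil,\qquad k_*=(b/\eta^2)^{D/(D+2)}.$$

All statements are for $b\ge b_0$. The constants $b_0,c,C,K,\dots$ depend only on $\kappa,D,a$, and on $\epsilon$ where it appears. For Matérn fields they may depend on $d$ and $\beta$.

### 2.2. The discretization

A set is $r$-separated if its pairwise distances exceed $r$. By comparing measures, an $r$-separated set with $r\le1$ has at most $Cr^{-D}$ points. Under A3, an $r$-separated subset of a ball of radius $R\ge r$ has at most $C(R/r)^D$ points.

Let $S$ be a maximal $b^{-a-4}$-separated subset of $T$, so $|S|\le b^C$. Let $m_0$ be the image of $m$ under a nearest-point map $\pi:T\to S$, and put

$$I_0=\sum_{t\in S}m_0(t)e^{X(t)}.$$

The rules will observe only a small part of $S$.

We partition $S$ at two scales, using parameters $\omega\ge L^6$ and $\delta\in(0,1]$. Put

$$\varrho=(\omega\sqrt\theta)^{-1},\qquad k=\lceil\delta^{-D}\rceil.$$

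The *cells* are the Voronoi cells of a maximal $\delta\varrho/4$-separated subset of $S$. The center of the cell containing $t$ is denoted by $\bar t$. Group the cells according to the point nearest their center in a maximal $\varrho/4$-separated subset of $S$. Cut each group into as few *blocks* of at most $k$ cells as possible.

Cells have diameter at most $\delta\varrho$, and blocks have diameter at most $\varrho$. There are at most $C\varrho^{-D}$ blocks. Under A3, at most $C(R/\varrho)^D$ blocks meet a ball of radius $R\ge\varrho$.

Choose a base point $t_Q$ in each block $Q$, and write $v_Q=v_{t_Q}$. For $t\in Q$ define

$$U(t)=X(t)-\tfrac\theta2\big(|v_t|^2+\sigma^2\big),\qquad Y(t)=U(t)+\tfrac\theta2|v_t-v_Q|^2.$$

Define deterministic weights $\nu(t)$ by $\nu(t)e^{Y(t)}=m_0(t)e^{X(t)}$, and let $\nu_Q=\nu/\nu(Q)$ on $Q$. Then

$$I_0=\sum_t\nu(t)e^{Y(t)},\qquad\nu(S)\le\kappa e^{\theta\sigma^2}\le Ce^b.\tag{2}$$

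A block is *active* if $U(t_Q)\ge-KL$, where $K$ is the constant of Lemma 4.3. Only active blocks contribute appreciably to the rare event, and $Y$ is nearly constant on each of them.

### 2.3. The algorithm and optimality results

THEOREM 2.2. *Under A1–A2, there is a fixed rule with $\mathrm{err}\le\eta$ and at most $L^Cb^{D/2}k_*$ nodes.*

This rule compares $e^b$ with the conditional expectation of $I_0$ given the observations. The next theorem provides a rule of the same form as a Riemann sum.

THEOREM 2.3. *Assume A1–A2.*

*(i) There is a positive cubature with $\mathrm{err}\le\eta$ and at most $L^Cb^{D/2}\max\{k_*,(b/\eta)^{D/(D+1)}\}$ nodes. The maximum equals $k_*$ when $\eta\le b^{-1/D}$.*

*(ii) If A3 also holds, then for each $\epsilon\in(0,1)$ there is a positive cubature with $\mathrm{err}\le\eta$ and at most $b^{D/2+\epsilon}k_*$ nodes.*

The cubatures have the form $J=\sum_t\nu'(t)e^{Y(t)}$ for sparse weights $\nu'$. The sequential rule finds the active blocks and evaluates $J$ only there.

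Let $r_j=2^{1-j}\sigma$, and let $j_*$ be the last $j$ with $r_j\ge\theta^{-1/2}$. Let $S_j$ be a maximal $r_j$-separated subset of $S$. An observed point $s\in S_j$ is *live* if $U(s)\ge-3KL-\theta r_j^2$.

**Algorithm 1.** Take $\nu'$ from Theorem 2.3(ii).

Step 1: Observe $S_0$. For $j=0,\dots,j_*-1$, observe the points of $S_{j+1}$ within $2r_j$ of a live point of $S_j$.

Step 2: Observe the base points within $r_{j_*}$ of a live point of $S_{j_*}$. Let $\mathcal F$ be the set of active blocks found in this way.

Step 3: Output $1\{\sum_{Q\in\mathcal F}\sum_{t\in Q}\nu'(t)e^{Y(t)}>e^b\}$.

If more than $b^\epsilon k_*$ observations are requested, stop and output 0.

THEOREM 2.4. *Under A1–A3, for each $\epsilon\in(0,1)$, Algorithm 1 has $\mathrm{err}\le\eta$. Moreover, there is an importance sampling estimator $\hat w$ that generates at most $1+b^\epsilon k_*$ values of the field and satisfies*

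$$|E\hat w-w(b)|\le\eta w(b),\qquad E\hat w^2\le e^{Cb\log b}w(b)^2.$$

Since $\log w(b)\sim-b^2/(2\sigma^2)$, the second bound gives logarithmic efficiency.

The *Matérn field* of index $\beta\in(0,1)$ is the stationary field with unit variance and spectral density proportional to $(1+|\xi|^2)^{-d/2-\beta}$. On $[0,1]^d$ with Lebesgue measure, it satisfies A1–A3 with $D=d/\beta$.

THEOREM 2.5. *For the Matérn field on $[0,1]^d$ with Lebesgue measure, there are $c,\eta_0>0$ such that the following holds for $b^{-a}\le\eta\le\eta_0$. Every fixed rule with $\mathrm{err}\le\eta$ has at least $c\,b^{D/2}k_*$ nodes. Every sequential rule with $\mathrm{err}\le\eta$ has at least $c\,k_*$ nodes.*

The first assertion covers Monte Carlo, quasi-Monte Carlo and randomized quasi-Monte Carlo nodes, with arbitrary weights or nonlinear processing.

*Remark 2.6.* The theorems count values of the field. The nodes and weights are prepared once for each $(b,\eta)$ from the auxiliary grid, and that work is not counted. Neither is the sum over $S$ in Theorem 2.2. The dimension is fixed, and the constants depend on it. When A3 fails and $\eta>b^{-1/D}$, we do not know whether a positive cubature can attain the count of Theorem 2.2.

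## 3. EXAMPLES

Table I lists the exponent of $b$ in the number of nodes, at a fixed small $\eta$. The covariance $e^{-|t|}$ is the Matérn covariance with $\beta=1/2$. It is the nondifferentiable example of [Liu and Xu 2014a].

Table I. Exponents of $b$ for Matérn fields on $[0,1]^d$

| $d$ | $\beta$ | Earlier lattice bound | Optimal fixed rule | Optimal sequential rule |
|---|---|---|---|---|
| 1 | 1/2 | 4 | 3/2 | 1/2 |
| 2 | 1/2 | 8 | 8/3 | 2/3 |
| 3 | 1/2 | 12 | 15/4 | 3/4 |
| 1 | 1/10 | 20 | 35/6 | 5/6 |

Uniformly over the Hölder class, a sharper analysis of the lattice rule could not give these exponents. Let $\xi$ be standard normal, $s=\min(N^{-\beta},1/b)$, and $X(t)=(1+s\cos2\pi Nt_1)\xi$. These fields have uniformly bounded Hölder constants.

The Riemann sum of mesh $1/N$ equals $e^{(1+s)\xi}$, whereas $I$ is increasing in $\xi$ and at most $e^{\xi+s^2\xi^2/2}$. The two thresholds for $\xi$ thus differ by at least $sb/3$, and the relative bias is at least $csb^2$. Hence the lattice needs $N^d\ge c(b^2/\eta)^D$ nodes in the worst case.

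## 4. PROOF OF THE THEOREMS

Each lemma is stated where it is needed and proved in Section 5. The first three assume A1–A2.

LEMMA 4.1. *We have $\log w(b)=-\theta^2\sigma^2/2+O(\theta L)$ and*

$$e^{\theta^2\sigma^2/2-C\theta L}\le EI^\theta\le e^{\theta b+CL^2}w(b).\tag{3}$$

*For $0<x\le1/b$,*

$$c\,bx\,w(b)\le P(b-x<\log I\le b)\le P(|\log I-b|\le x)\le C\,bx\,w(b).\tag{4}$$

Call an event *negligible* if its probability is at most $Cb^{-a-1}w(b)$. Put $\alpha=\eta/(bL)$ and $\lambda=L^3/\alpha$. For a random variable $J\ge0$, let

$$\mathcal B(J)=\{\max(I_0,J)>e^b,\ |J-I_0|>\alpha I_0\}.$$

Since $\lambda\ge2\theta$, every real $x$ satisfies

$$e^{\theta|x|}1\{|x|>\alpha/2\}\le e^{-L^3/4}\big(e^{\lambda x}+e^{-\lambda x}\big).\tag{5}$$

LEMMA 4.2. *The bounds (3) also hold for $I_0$. If $\mathcal B(J)$ is negligible, then the decision $1\{J>e^b\}$ has $\mathrm{err}\le\eta/2$.*

LEMMA 4.3. *For a suitable constant $K$, there is an event $G$, determined by $X|_S$ and with negligible complement, on which the following hold.*

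*(i) $X(t)\le\theta\sigma^2+KL$ for all $t\in S$.*

*(ii) On each active block, $|Y-Y(t_Q)|\le1/4$. On each inactive block, $\nu(S)e^Y\le e^bb^{-a-3}$.*

*(iii) If $Q$ is active, then $U(s)\ge-3KL-\theta|v_s-v_Q|^2$ for all $s\in S$.*

*(iv) If $s,t\in S$ and $U(s),U(t)\ge-x$, then $\theta|v_s-v_t|^2\le8(KL+x)$.*

PROOF OF THEOREM 2.2. Take $\omega=L^6$ and $\delta=(\eta^2/b)^{1/(D+2)}$. Then

$$\delta\varrho/\sqrt k\le C\eta/(b\omega).\tag{6}$$

LEMMA 4.4. *Each block $Q$ has a set of at most $2k+1$ nodes, including $t_Q$ and its cell centers, with the following property. If $y\in H$ is orthogonal to $v_s$ for all these nodes $s$, then*

$$\sum_{t\in Q}\nu_Q(t)\langle v_t,y\rangle^2\le CL(\delta\varrho)^2|y|^2/k.$$

We observe these nodes in every block. Their number is at most $C\varrho^{-D}k\le L^Cb^{D/2}k_*$. Write $X=\hat X+X^\perp$ on $S$, where $\hat X$ is the conditional mean given the observations. Then $X^\perp(t)=\langle v_t,\Gamma\rangle$. Here $\Gamma$ is independent of the observations and is standard Gaussian in the orthogonal complement of the node vectors within $\mathrm{span}\{v_t:t\in S\}$. The variance $s_t$ of $X^\perp(t)$ is at most $\varrho^2$.

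Put $\hat Y=Y-X^\perp$, $M=\max_S|X^\perp|$, and

$$J=E[I_0\mid\hat X]=\sum_t\nu(t)e^{\hat Y(t)+s_t/2}.$$

By Jensen's inequality, $EJ^\theta\le e^{\theta b+CL^2}w(b)$. Also

$$E[e^{\theta M};M>1]\le e^{-\theta}Ee^{2\theta M}\le2|S|e^{-\theta+2\theta/\omega^2}\le e^{-\theta/2}.\tag{7}$$

On $\mathcal B(J)$ we have $Je^M>e^b$. By independence and Markov's inequality, $\mathcal B(J)\cap\{M>1\}$ is therefore negligible.

Let $p(t)=\nu(t)e^{\hat Y(t)+s_t/2}/J$. Let $G'$ be the event that $p(t)\le Cp(Q)\nu_Q(t)$ on each active block and that the inactive blocks have total $p$-mass at most $Cb^{-a-3}$. This event is determined by the observations. For $C$ large, it contains $\mathcal B(J)\cap G\cap\{M\le1\}$, by Lemma 4.3(ii).

Define

$$R=\sum_tp(t)\exp\big(\min(X^\perp(t),1)-s_t/2\big).$$

When $M\le1$, we have $R=I_0/J$. By (7), the conditional mean of $R$ is within $e^{-\theta/2}$ of 1. On $G'$, Lemma 4.4, the Cauchy–Schwarz inequality and (6) show that $R$ is a Lipschitz function of $\Gamma$ with constant at most

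$$C\sqrt L\,\delta\varrho/\sqrt k+Cb^{-a-3}\le1/\lambda.$$

Gaussian concentration gives $E[e^{\pm\lambda(R-1)}\mid\hat X]\le C$ on $G'$.

On $\mathcal B(J)\cap\{M\le1\}$ we have $|R-1|>\alpha/2$ and $Je^{|R-1|}>e^b$. Thus, by (5),

$$P(\mathcal B(J),G,M\le1)\le Ce^{-L^3/4}e^{-\theta b}EJ^\theta\le Ce^{CL^2-L^3/4}w(b).$$

So $\mathcal B(J)$ is negligible, and Lemma 4.2 applies. ■

PROOF OF THEOREM 2.3.

*The main idea.* After tilting by $I_0^\theta$, the field is exactly a sum of $\theta$ covariance functions plus an independent copy of $X$. By (3), the tilt costs only a factor $e^{CL^2}$. We build weights that integrate the exponential of the first part very accurately, while the second part contributes a stratified sampling error.

*The technical proof.* The parameters are as follows.

In case (i), take $\omega=L^6$, $\gamma=1$, and $\delta=\min\{(\eta^2/b)^{1/(D+2)},(\eta/b)^{1/(D+1)}\}$.

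In case (ii), take $\omega=b^{\epsilon/(D+1)}$ and $\gamma=\delta=(\eta^2/b)^{1/(D+2)}$.

In both cases, (6) holds and $\gamma\delta/k\le\eta/b$.

LEMMA 4.5. *Let $p$ be a probability vector on a set of at most $N$ points, $N\ge2$. Let $V$ be a space of functions on this set that contains the constants and has dimension at most $k'$. Let $e_t$ be vectors of norm at most 1 in a Hilbert space. There is a random probability vector $p'$ such that:*

*(i) $\sum_t(p'-p)(t)g(t)=0$ for all $g\in V$;*

*(ii) $P(|\mathrm{supp}\,p'|>16k')\le N^{-2}$;*

*(iii) for every function $g$ and every vector $z$,*

$$\log E\exp\Big\{\sum_t(p'-p)(t)\big(g(t)+\langle e_t,z\rangle\big)\Big\}\le C\log N\Big(\frac{\|g\|_\infty^2}{k'}+\frac{|z|^2}{k'^2}\Big).$$

For $x\in H$, let $\mathcal E(x)=\bigoplus_{r\ge0}x^{\otimes r}/\sqrt{r!}$. Then $\langle\mathcal E(y),\mathcal E(x)\rangle=e^{\langle y,x\rangle}$. On the unit ball, $\mathcal E$ is 3-Lipschitz, because $\sum_rr^2/r!<9$.

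For a constant $K_1$ fixed below, let $\mathcal X_Q$ consist of the vectors

$$x=\varrho\sum_{i=1}^\theta(v_{\tau_i}-v_Q),\qquad\text{where }\tau_i\in S\text{ and }\sum_{i=1}^\theta|v_{\tau_i}-v_Q|^2\le K_1L.$$

They satisfy $|x|\le\sqrt{K_1L}/\omega$.

LEMMA 4.6. *In both cases there is a subspace $W_Q$ of dimension at most $L^Ck$ such that $\mathrm{dist}(\mathcal E(x),W_Q)\le\gamma L^{-5}$ for all $x\in\mathcal X_Q$.*

For $t\in Q$, put

$$y_t=(v_t-v_Q)/\varrho,\qquad e_t=\big(\mathcal E(y_t)-\mathcal E(y_{\bar t})\big)/(3\delta).$$

Let $V_Q$ be spanned by the indicators of the cells of $Q$ and the functions $t\mapsto\langle\mathcal E(y_t),z\rangle$ with $z\in W_Q$. Apply Lemma 4.5 to each $\nu_Q$, independently, with $k'=k+\dim W_Q$ and $N=\max(|S|,b)$. Call the result $\nu_Q'$, and set $\nu'=\nu(Q)\nu'_Q$ on $Q$. With probability at least $1-1/b$, every block carries at most $L^Ck$ nodes. Multiplying by the number of blocks gives the stated counts.

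Let $J=\sum_t\nu'(t)e^{Y(t)}$, and let $J_{\rm act}$ be the same sum over the active blocks. We show that $\mathcal B=\mathcal B(J)\cup\mathcal B(J_{\rm act})$ is negligible under the joint law of $X$ and $\nu'$. Markov's inequality then supplies one sparse realization of $\nu'$ for which $\mathcal B$ is negligible, and Lemma 4.2 finishes the proof.

Put

$$\Delta=I_0^{-1}\sum_{Q\text{ active}}\ \sum_{t\in Q}(\nu'-\nu)(t)e^{Y(t)}.$$

On $G$, Lemma 4.3(ii) gives $J\le e^{1/2}I_0+e^bb^{-a-3}$. So on $\mathcal B\cap G$ we have $I_0\ge e^b/2$, and both $J/I_0$ and $J_{\rm act}/I_0$ are within $2b^{-a-3}$ of $1+\Delta$. Define $P_\theta$ by $dP_\theta/dP=I_0^\theta/EI_0^\theta$. By Lemma 4.2,

$$P(\mathcal B\cap G)\le e^{CL^2}w(b)\,E_\theta\big[\min(2^\theta,2e^{\theta|\Delta|});\ G,\ |\Delta|>\alpha/2\big].\tag{8}$$

Expand $I_0^\theta$ and apply the Cameron–Martin formula to each term. This shows that, under $P_\theta$,

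$$X(t)=Z(t)+\theta\langle v_t,u\rangle,\qquad u=\frac1\theta\sum_{i=1}^\theta v_{\tau_i}.\tag{9}$$

Here $Z$ has the original law of $X$. The vector $\tau\in S^\theta$ is independent of $Z$ and has probabilities $e^{\theta^2|u|^2/2}\prod_im_0(\tau_i)/EI_0^\theta$.

Let $\Lambda$ be the maximum of $|Z(s)-Z(t)|/|v_s-v_t|$ over distinct $s,t\in S$. Call $(\tau,Z)$ *typical* if

$$\theta(\sigma^2-|u|^2)\le K_0L\quad\text{and}\quad\Lambda\le2\sqrt\theta.$$

For a large constant $K_0$, the lower bound in (3) shows that the atypical case has probability at most

$$\kappa^\theta e^{C\theta L-K_0\theta L/2}+|S|^2e^{-2\theta}\le e^{-\theta}.$$

It contributes at most $(2/e)^\theta$ to the expectation in (8).

Now fix a typical $(\tau,Z)$ for which $G$ holds, and an active block $Q$. Put $R^2=\sum_i|v_{\tau_i}-v_Q|^2$. By (9),

$$R^2\le\theta\sigma^2+\theta|v_Q|^2-2\theta\langle u,v_Q\rangle=2Z(t_Q)-2U(t_Q)\le2Z(t_Q)+2KL.$$

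By Lemma 4.3(i),

$$Z(t_Q)\le\frac1\theta\sum_iX(\tau_i)-\theta|u|^2+\frac{\Lambda R}{\sqrt\theta}\le(K+K_0)L+2R.$$

Together these give $R^2\le K_1L$ for a constant $K_1$ depending only on $K$ and $K_0$. Hence $x=\theta\varrho(u-v_Q)$ belongs to $\mathcal X_Q$.

For $t\in Q$ we have

$$Y(t)-Y(t_Q)=\psi(t)+\zeta(t),\qquad\psi(t)=\langle y_t,x\rangle,\quad\zeta(t)=Z(t)-Z(t_Q).$$

Here $|\psi|\le1$ and $|\zeta|\le\Lambda\varrho\le1$. On a cell, $\psi$ oscillates by at most $\delta$ and $\zeta$ by at most $\Lambda\varrho\delta$. So $e^\psi(e^\zeta-1)$ oscillates by at most $C\Lambda\varrho\delta$. Applying Lemma 4.6 to $e^{\psi(t)}=\langle\mathcal E(y_t),\mathcal E(x)\rangle$, we obtain

$$e^{\psi(t)+\zeta(t)}=g_0(t)+g(t)+\langle e_t,z\rangle,$$

where $g_0\in V_Q$, $\|g\|_\infty\le C\Lambda\varrho\delta$ and $|z|\le3\gamma\delta L^{-5}$.

The numbers $\nu(Q)e^{Y(t_Q)}/I_0$ sum to at most $e^{1/4}$ over the active blocks. Lemma 4.5 and the independence of the blocks therefore give

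$$\log E_\theta[e^{\pm\lambda\Delta}\mid\tau,Z]\le C\lambda^2L\Big(\frac{\Lambda^2\varrho^2\delta^2}k+\frac{\gamma^2\delta^2}{L^{10}k^2}\Big)\le\frac{C\Lambda^2}{L^3}+\frac CL.$$

Since $Ee^{\Lambda^2/4}\le\sqrt2|S|^2$, Jensen's inequality gives $Ee^{C\Lambda^2/L^3}\le2$. By (5), the typical case contributes at most $Ce^{-L^3/4}$ to the expectation in (8). Thus $\mathcal B$ is negligible. ■

PROOF OF THEOREM 2.4. We work on $G$. Let $Q$ be active, and let $s_j$ be a point of $S_j$ nearest to $t_Q$. By Lemma 4.3(iii), $s_j$ is live once it is observed. The distance from $s_j$ to $s_{j+1}$ is at most $2r_j$. By induction, every $s_j$ is observed, and $Q\in\mathcal F$.

By Lemma 4.3(iv), the live points of $S_j$ lie in a ball of radius $C\sqrt L\,r_j$. Under A3, Step 1 therefore uses at most $CL^{1+D/2}$ points. Step 2 uses at most $C(\omega\sqrt L)^D$ base points. Step 3 uses at most $L^Ck$ points for each of them.

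The total is below $b^\epsilon k_*$, so the algorithm is not interrupted on $G$, and it outputs $1\{J_{\rm act}>e^b\}$. Since $\mathcal B(J_{\rm act})$ and $G^c$ are negligible, $\mathrm{err}\le\eta$.

For the estimator we use a mixture of the kind in [Adler et al. 2012]. Let $q_Q=P(Q\text{ is active})$ and $q=\sum_Qq_Q$. Draw a block $\iota$ with probabilities $q_Q/q$, and draw $X(t_\iota)$ conditionally on $\iota$ being active. Run Algorithm 1, generating each requested value from its Gaussian conditional law given those already generated. Let $\mathcal A$ be the output. Put $\hat w=q\,1\{\iota\in\mathcal F\}/|\mathcal F|$ if $\mathcal A=1$, and $\hat w=0$ otherwise.

All members of $\mathcal F$ are active, and $\mathcal F\ne\emptyset$ when $\mathcal A=1$. Hence

$$E\hat w=\sum_QE\big[|\mathcal F|^{-1};\ \mathcal A=1,\ Q\in\mathcal F\big]=P(\mathcal A=1),$$

where the middle expectations are under the original law. Finally, $q_Q\le e^{\theta KL}Ee^{\theta U(t_Q)}=e^{\theta KL-\theta^2\sigma^2/2}$. By Lemma 4.1, $0\le\hat w\le q\le e^{CbL}w(b)$. ■

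PROOF OF THEOREM 2.5. Here $\sigma=1$ and distances are Euclidean. Let $\ell=1/\lceil\theta^{1/(2\beta)}\rceil$. An *inner cube* is a half-open cube of the grid $\ell\mathbb Z^d$ contained in $[1/4,3/4]^d$. Their number is of order $\ell^{-d}\asymp b^{D/2}$.

LEMMA 4.7. *The Matérn field on $[0,1]^d$ has the law of the restriction of a stationary field on a fixed larger torus, whose Cameron–Martin norm is equivalent to the Sobolev norm of order $d/2+\beta$. There is $c_1>0$ such that, for every inner cube $Q$ and $b^{-a-2}\le x\le1/b$, the event*

$$E_Q=\{b-x<\log I\le b,\ \ e^{X}\ge c_1\ell^{-d}I\text{ on }Q\}$$

*has probability at least $c\,\ell^d\,bx\,w(b)$.*

By conditioning on the auxiliary randomness, it suffices to bound the error of deterministic rules from below. Let $1\le k\le k_*$ be an integer. Suppose that at least half of the inner cubes never receive more than $k$ nodes, and call these cubes *sparse*. We claim that

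$$\mathrm{err}\ge c\min\{1,\ b^{1/2}k^{-1/2-1/D}\}=c\min\{1,\ \eta(k_*/k)^{1/2+1/D}\}.\tag{10}$$

For a sequential rule with $n$ nodes, the hypothesis holds whenever $k\ge n$. For a fixed rule, it holds whenever $k\ge Cnb^{-D/2}$. Taking $k$ to be a small constant multiple of $k_*$ shows that (10) implies the theorem.

Divide each sparse cube into $N^d$ subcubes of side $h=\ell/N$, where $N=\lceil(2k)^{1/d}\rceil$. Fix a nonzero smooth function $0\le\varphi\le1$ supported in the open unit cube. For a set $A$ of subcubes of $Q$, let $g_A$ be $y$ times the sum of the copies of $\varphi$ rescaled to these subcubes.

The squared Sobolev norm of $g_A$ of order $s$ is at most $Cy^2N^dh^{d-2s}$. This is immediate for integer $s$, and follows for other $s$ by interpolation. Thus $g_A$ has Cameron–Martin norm $\|g_A\|\le1$ if we take

$$y=c_2\min\{1/b,\ b^{-1/2}k^{-1/2-1/D}\}$$

with $c_2\le1/2$ small.

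Let $E_{Q,A}$ be the set of paths in $E_Q$ for which $A$ is the set of subcubes of $Q$ that receive no node. If this set of paths is nonempty, then $|A|\ge N^d/2$. For $f\in E_{Q,A}$,

$$I(f+g_A)\ge I(f)+\int e^fg_A\,dt\ge(1+cy)I(f).$$

Choose $x=c_3y$ with $c_3\le1$ small. Then $x$ lies in the range of Lemma 4.7, and

$$I(f)\le e^b<I(f+g_A).\tag{11}$$

The function $g_A$ vanishes at every node used on $f$. So the rule runs identically on $f$, $f+g_A$ and $f-g_A$. In particular, for fixed $Q$, the sets $E_{Q,A}+g_A$ are disjoint as $A$ varies, and so are the sets $E_{Q,A}-g_A$.

Every path in these sets, or in $E_{Q,A}$, has at least a fraction $c_1/e$ of its integral in $Q$. Consequently, each of the three families

$$\{E_{Q,A}\},\qquad\{E_{Q,A}+g_A\},\qquad\{E_{Q,A}-g_A\}$$

covers any path at most $e/c_1$ times. All sums below are over sparse $Q$ and over $A$.

Let $\xi_A$ be the centered Gaussian variable associated with $g_A$. The Cameron–Martin formula states that

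$$P(X\pm g_A\in F)=E\big[e^{\pm\xi_A-\|g_A\|^2/2};\ X\in F\big].\tag{12}$$

By (12), the bounded overlap and (4),

$$\sum E[e^{\xi_A-1/2};E_{Q,A}]\le\sum P(E_{Q,A}-g_A)\le CP(b-2y<\log I\le b)\le C\,by\,w(b).$$

Lemma 4.7 gives $\sum P(E_{Q,A})\ge c\,by\,w(b)$. By Markov's inequality, there is a constant $K_2$ such that the sets $E'_{Q,A}=E_{Q,A}\cap\{\xi_A\le K_2\}$ still satisfy $\sum P(E'_{Q,A})\ge c\,by\,w(b)$.

Let $\mathcal W$ be the set of paths on which the rule is wrong. By (11), if $f\in E'_{Q,A}\setminus\mathcal W$, then $f+g_A\in\mathcal W$. Applying (12) with the minus sign to $F=E'_{Q,A}\setminus\mathcal W$, we obtain

$$P(E'_{Q,A})\le P(E_{Q,A}\cap\mathcal W)+e^{K_2+1/2}P\big((E_{Q,A}+g_A)\cap\mathcal W\big).$$

Summation and the bounded overlap give $c\,by\,w(b)\le CP(\mathcal W)$, which is (10). ■

## 5. PROOFS OF LEMMAS

We use Dudley's entropy bound and the Borell–TIS inequality [Adler and Taylor 2007], together with the following results.

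- *Ehrhard concavity* [Bogachev 1998, Theorem 4.4.1]. If $\Psi$ is a continuous convex functional of a Gaussian element, then $x\mapsto\Phi^{-1}(P(\Psi\le x))$ is concave. Here $\Phi$ is the standard normal distribution function.
- *Fernique's theorem* [Bogachev 1998]. An almost surely finite measurable seminorm of a Gaussian element exceeds $x$ with probability at most $Ce^{-cx^2}$.
- *The matrix Chernoff bound* [Tropp 2012]. Let $B_1,\dots,B_k$ be independent positive semidefinite $n\times n$ matrices with mean the identity and norm at most $R$. Then $P(\lambda_{\min}(\sum_iB_i)\le k/2)\le ne^{-k/(8R)}$.

PROOF OF LEMMA 4.1. The functional $\log I$ is convex in $X$, so $F(x)=\Phi^{-1}(1-w(x))$ is concave. Dudley's bound gives $E\sup X\le C$. Hence $F(x)\ge x/\sigma-C$ for large $x$, by Borell–TIS.

Let $B$ be the ball of radius $1/x$ about a point of maximal variance. By Jensen's inequality,

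$$\log I\ge\log m(B)+m(B)^{-1}\int_BX\,dm.$$

The last term is centered Gaussian with standard deviation at least $\sigma-1/x$. By A2, $F(x)\le x/\sigma+C\log x$. Concavity now gives, almost everywhere,

$$\frac1\sigma\le F'(x)\le\frac{F(x)-F(x/2)}{x/2}\le\frac1\sigma+\frac{C\log x}x.$$

The standard normal hazard rate at $s\ge0$ is $s+O(1)$. Therefore, beyond some constant $x_0\ge2$, $w$ is locally absolutely continuous and

$$-w'(x)/w(x)=x/\sigma^2+O(\log x).\tag{13}$$

This proves (4). The bounds on $F$ give the estimate of $\log w(b)$. The inequality $EI^\theta\ge e^{\theta b}w(b)$ then gives the lower bound in (3).

For $x\ge x_0$, integrating (13) yields

$$\log\frac{e^{\theta x}w(x)}{e^{\theta b}w(b)}\le-\frac{(x-b)^2}{2\sigma^2}+C|x-b|\log\max(b,x)\le-\frac{(x-b)^2}{4\sigma^2}+CL^2.$$

Insert this in $EI^\theta=\int\theta e^{\theta x}w(x)dx$. The range $x<x_0$ contributes at most $e^{\theta x_0}\le e^{\theta b}w(b)$. This proves the upper bound in (3). ■

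PROOF OF LEMMA 4.2. We have

$$EI^\theta=\int\exp\Big(\tfrac12\Big|\sum_iv_{\tau_i}\Big|^2\Big)\prod_im(d\tau_i).$$

Replacing each $\tau_i$ by $\pi(\tau_i)$ changes the exponent by at most $\theta^2\sigma b^{-a-4}=o(1)$. This proves the first assertion.

By Dudley's bound, $E\sup_t|X(t)-X(\pi(t))|\le Cb^{-a-4}\sqrt L$. By Borell–TIS, $|\log I-\log I_0|\le b^{-a-2}\le\alpha$ outside an event of probability $e^{-b^3}$.

Suppose that the decision is wrong outside this event and $\mathcal B(J)$. If $\max(I_0,J)\le e^b$, then $I_0\le e^b<I$. Otherwise $|\log J-\log I|\le3\alpha$, and $b$ lies between $\log J$ and $\log I$. In either case, $|\log I-b|\le3\alpha$. By (4), the relative error is at most $C(b\alpha+b^{-a-1})\le\eta/2$. ■

PROOF OF LEMMA 4.3. For $s,t\in S$, let $z=z_{s,t}$ be the random vector in $\mathrm{span}(v_s,v_t)$ with $\langle z,v_s\rangle=X(s)$ and $\langle z,v_t\rangle=X(t)$. It is standard Gaussian in dimension at most two.

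Let $G$ be the event that $|z_{s,t}|^2\le\theta^2\sigma^2+2K\theta L$ for all $s,t$. Then $P(G^c)\le|S|^2e^{-\theta^2\sigma^2/2-K\theta L}$. By Lemma 4.1, this is negligible for a large constant $K\ge2a+8$.

On $G$,

$$|z-\theta v_s|^2=|z|^2-\theta^2\sigma^2-2\theta U(s)\le2\theta\big(KL-U(s)\big),\tag{14}$$

and the same holds with $t$ in place of $s$. This gives $U\le KL$, hence (i). The triangle inequality gives (iv).

Taking $s=t_Q$, we have

$$U(t)-U(t_Q)+\tfrac\theta2|v_t-v_Q|^2=\langle z-\theta v_Q,v_t-v_Q\rangle.\tag{15}$$

If $Q$ is active, (14) bounds the right side in absolute value by

$$2\sqrt{K\theta L}\,|v_t-v_Q|\le2KL+\tfrac\theta2|v_t-v_Q|^2.$$

This proves (iii).

For $t\in Q$, the left side of (15) equals $Y(t)-Y(t_Q)$. On an active block, it is at most $2\sqrt{KL}/\omega\le1/4$ in absolute value. If instead $U(t_Q)=-x$ with $x>KL$, then $Y(t)\le-x+2\sqrt x/\omega\le-KL/2$. Together with (2), this proves (ii). ■

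PROOF OF LEMMA 4.4. Let $f_t=(v_t-v_{\bar t})/(\delta\varrho)$, so that $|f_t|\le1$. Put $\Sigma=\sum_t\nu_Q(t)f_t\otimes f_t$ and $s=C_1L/k$. For $y$ orthogonal to the vectors at the cell centers, $\langle v_t,y\rangle=\delta\varrho\langle f_t,y\rangle$. It therefore suffices to arrange $\langle\Sigma y,y\rangle\le s|y|^2$. This is automatic if $s\ge1$.

Otherwise, draw $t_1,\dots,t_k$ independently from $\nu_Q$. On $\mathrm{span}\{f_t\}$, the matrices

$$B_i=(\Sigma+s)^{-1/2}(f_{t_i}\otimes f_{t_i}+s)(\Sigma+s)^{-1/2}$$

have mean the identity and norm at most $2/s$. For large $C_1$, we have $|S|e^{-ks/16}<1$. By the matrix Chernoff bound, some choice of the $t_i$ satisfies

$$\Sigma+s\preceq\frac2k\sum_if_{t_i}\otimes f_{t_i}+2s.$$

Add these points to the nodes. Then $y$ is orthogonal to every $f_{t_i}$, and the required bound follows. ■

PROOF OF LEMMA 4.5. We describe one round, applied to a vector $p$ whose support has size $n>16k'$. Let $S'$ be the set of support points with $p(t)\le2/n$. Its size $n'$ is at least $n/2$.

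The map $Au=\sum_{t\in S'}u_tp(t)e_t$ has squared Hilbert–Schmidt norm at most $4n'/n^2$. So at most $n'/8$ of its squared singular values exceed $32/n^2$. Let $W\subset R^{S'}$ be the orthogonal complement of the corresponding right singular vectors and of the vectors $(p(t)g(t))_{t\in S'}$ with $g\in V$. Then $\dim W\ge3n'/4$.

Run a standard Brownian motion $u$ in $W$ from 0. Whenever a coordinate reaches $\pm1$, freeze it, and continue with increments in the subspace of $W$ where all frozen coordinates vanish. Stop at time 4, and replace $p(t)$ by $p(t)(1+u_t)$ on $S'$. The result is a probability vector with the same integrals on $V$.

Let $n''$ be the final number of frozen coordinates. The dimension of the motion is always at least $3n'/4-n''$. Hence

$$n'\ge E|u|^2\ge4(3n'/4-En''),$$

so $En''\ge n'/2$. By symmetry, the expected number of coordinates at $-1$ is at least $n'/4\ge n/8$. These points leave the support.

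For $y\in R^{S'}$, the martingale $\langle y,u\rangle$ has quadratic variation at most $4|P_Wy|^2$, where $P_W$ is the orthogonal projection. Thus $\log Ee^{\langle y,u\rangle}\le2|P_Wy|^2$. For $y=pg+A^*z$,

$$|P_Wy|^2\le4\|g\|_\infty^2/n+64|z|^2/n^2.$$

Perform $\lceil24\log N\rceil$ rounds, doing nothing once the support has size at most $16k'$. Iterated conditioning gives (i) and (iii). The expectation of $n1\{n>16k'\}$ is multiplied by at most $7/8$ in each round, which gives (ii). ■

PROOF OF LEMMA 4.6. In case (i), let $W_Q$ be spanned by $\mathcal E(0)$. The distance is at most $3|x|\le C\sqrt L/\omega\le L^{-5}$.

In case (ii), put $H_0=\{0\}$. For $j\ge1$, obtain $H_j$ from $H_{j-1}$ by adjoining the vectors $v_s-v_Q$, where $s$ runs over a maximal $2^{i-j}\theta^{-1/2}$-separated subset of $B(t_Q,2^i\theta^{-1/2})$, for each integer $0\le i\le L$. The largest of these balls is $T$. By A3, $\dim H_j\le CL2^{jD}$. For every $t$,

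$$\mathrm{dist}(v_t-v_Q,H_j)\le2^{-j}\big(\theta^{-1/2}+2|v_t-v_Q|\big).$$

Sum over $t=\tau_1,\dots,\tau_\theta$ and apply the Cauchy–Schwarz inequality. For $x\in\mathcal X_Q$ and $j\ge0$, this gives

$$\mathrm{dist}(x,H_j)\le2^{-j}\chi,\qquad\chi=C\sqrt L/\omega.$$

Let $n=\lceil\log_2(1/\delta)\rceil\le CL$. Write $x=x_1+\dots+x_{n+1}$, where $x_j$ is the projection of $x$ on $H_j\ominus H_{j-1}$ for $j\le n$. Then $|x_j|\le2^{1-j}\chi$ for all $j\le n+1$. Because $\omega$ is a fixed positive power of $b$, there is a constant integer $\bar r$ with $\chi^{\bar r}\le\delta$.

Let $W_Q$ be the sum of the spaces $H_{j_1}\otimes\dots\otimes H_{j_r}$ over $0\le r\le\bar r$ and $j_i\ge1$ with $\sum_ij_i\le n$. Then

$$\dim W_Q\le\sum_{r\le\bar r}(CLn)^r2^{nD}\le L^Ck.$$

Expand each $x^{\otimes r}$ with $r\le\bar r$. A term with $\sum_ij_i\le n$ lies in $W_Q$. Each other term has norm at most $(2\chi)^r2^{-n}$. Consequently

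$$\mathrm{dist}(\mathcal E(x),W_Q)\le\delta\sum_{r=1}^{\bar r}\big(2\chi(n+1)\big)^r+\sum_{r>\bar r}\chi^r\le CL\chi\delta\le\delta L^{-5}.\qquad■$$

PROOF OF LEMMA 4.7. We first periodize, as in [Bachmayr et al. 2018]. Let $\mathcal C$ be the Matérn covariance. Let $\phi$ be smooth, even, supported in $(-2,2)^d$ and equal to 1 on $[-1,1]^d$. Put $\mathcal C_R=\mathcal C\,\phi(\cdot/R)$. The spectral density satisfies

$$|\hat{\mathcal C}(\xi-\xi')-\hat{\mathcal C}(\xi)|\le C|\xi'|(1+|\xi'|)^{d+2}\hat{\mathcal C}(\xi).$$

Since $\hat\phi$ is a Schwartz function, $|\hat{\mathcal C}_R-\hat{\mathcal C}|\le C\hat{\mathcal C}/R$.

Fix a large integer $R$. The periodization $\mathcal C^\circ$ of $\mathcal C_R$ on $\mathbb T=(\mathbb R/4R\mathbb Z)^d$ then has Fourier coefficients of order $(1+|j|)^{-d-2\beta}$, and agrees with $\mathcal C$ on $[-1,1]^d$. This gives the extension and its Cameron–Martin norm. It also gives $\rho(t):=1-\mathcal C^\circ(t)\asymp|t|^{2\beta}$ on $\mathbb T$.

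Let $I^\circ=\int_{\mathbb T}e^Xdt$, with tail $w^\circ\ge w$. Lemma 4.1 applies to $I^\circ$. Say that $X$ has a *peak* at $s$ if, for all $t\in\mathbb T$,

$$-C_2-3\theta\rho(t-s)\le X(t)-X(s)\le C_2-\theta\rho(t-s)/4.\tag{16}$$

We show that, for a suitable constant $C_2$, a peak exists with probability at least $1-e^{-cb^{1/4}}$ under the law tilted by $(I^\circ)^\theta$.

As in (9), under that law $X(t)=Z(t)+\theta-\sum_j\rho(t-\tau_j)$. The density of $\tau$ is proportional to $e^{-\mathcal H}$, where $\mathcal H=\frac12\sum_{i,j}\rho(\tau_i-\tau_j)$. Restricting all points to lie within $\ell$ of $\tau_1$ gives

$$\int e^{-\mathcal H}d\tau\ge e^{-C\theta}\ell^{d(\theta-1)}.$$

By convexity of the exponential,

$$\int e^{-\mathcal H/2}d\tau\le\frac1\theta\sum_i\int\exp\Big(-\frac\theta4\sum_j\rho(\tau_i-\tau_j)\Big)d\tau\le e^{C\theta}\ell^{d(\theta-1)}.$$

Hence $\mathcal H\le C_3\theta$ with probability at least $1-e^{-\theta}$. In that case, some $s=\tau_i$ satisfies $\sum_j\rho(s-\tau_j)\le2C_3$. Since $\sqrt\rho$ obeys the triangle inequality,

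$$\tfrac\theta2\rho(t-s)-2C_3\le\sum_j\rho(t-\tau_j)\le2\theta\rho(t-s)+4C_3.$$

By Fernique's theorem, the Hölder seminorm of $Z$ of order $\beta/2$ is at most $b^{1/8}$ with probability at least $1-e^{-cb^{1/4}}$. Treating $|t-s|^\beta\le b^{-1/4}$ and its complement separately, we then get

$$|Z(t)-Z(s)|\le1+\theta\rho(t-s)/4.$$

These bounds imply (16).

Undo the tilt by (3). The probability that $b-x/2<\log I^\circ\le b$ and that there is no peak is at most $e^{CL^2-cb^{1/4}}w^\circ(b)$, which is $o(bx\,w^\circ(b))$. By (4) and translation invariance, every grid cube $Q$ satisfies

$$P\big(b-x/2<\log I^\circ\le b,\ X\text{ has a peak in }Q\big)\ge c\,\ell^d\,bx\,w^\circ(b).$$

If there is a peak at $s\in Q$, then (16) gives $I^\circ\asymp\ell^de^{X(s)}$ and $e^X\ge c_1\ell^{-d}I^\circ$ on $Q$. If $Q$ is an inner cube, it also gives $0\le I^\circ-I\le e^{-cb}I^\circ$. The event in the last display is therefore contained in $E_Q$. ■
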